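# When to Bypass the Local Server in a Simple Offloading System with a Slow Second Stage

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the two-mode offloading model of Jeff and Modiano, which has Poisson arrivals, exponential service times, and preemptive priority for preprocessed jobs. Suppose that the second stage is slow, so that preprocessing and forwarding a job takes no longer on average than forwarding it unprocessed. We prove that, at every load below capacity, average delay is minimized by a *local-first* policy. This policy keeps the local server busy and bypasses it only when the second stage is empty and the backlog has reached a single threshold. We then let the ratio $R$ of unprocessed to preprocessed mean service time at the second stage grow, with the other rates fixed and the load low enough that bypassing is not needed for stability. The optimal threshold is asymptotic to an explicit constant times $R$, $R^{4/3}$ or $R^2$, according to whether the local server produces jobs more slowly than, as fast as, or faster than the second stage can serve them.

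## I. Introduction

### A. Motivation

Jeff and Modiano [1] study a system in which a job either goes straight to a cloud server or is first partly processed at a local server. They assume that the cloud completes a whole job faster than the local server completes its part. They show that the delay-optimal policy is then *cloud-first*: an empty cloud always receives a waiting job. Under a monotonicity conjecture, they also show that a switching curve governs the use of the local server.

They remark that the two stages can equally be a compressor and a communication link. In that reading, their assumption says that transmitting a raw file is faster than merely compressing it. Compression is most useful in the opposite situation, and there the dilemma is reversed. The link may stand idle while files wait for the compressor, but a file sent raw is committed to a long transmission. We ask when a slow link should carry raw jobs, and how large a backlog justifies doing so.

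### B. Contributions

Let $K$ be the capacity of the second stage relative to the first, as in [1]. For $K\le1$ and every load below capacity, we prove that a local-first policy with one threshold minimizes average delay. No conjecture is needed. For $K<1$, the same holds for discounted delay over an explicit range of discount rates.

The average-delay result extends to $K<1+\kappa$ for an explicit $\kappa>0$. In this range no cloud-first policy is optimal at small discount rates. It follows that the speed assumption of [1] cannot be replaced by the weaker load-balancing condition discussed there.

We also locate the threshold for a large compression ratio $R$, at a fixed load that the compressed path can carry alone. It follows one of three power laws. We find their constants, and the crossover near the point where the compressor and the link are balanced.

### C. Related work

The closest work is [1]. Its sequel [2] treats randomized mode assignment with statically partitioned servers. Filling spare bandwidth with uncompressed data was proposed and tested in [3]. Our results say when this reduces delay in the model of [1].

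In the slow-server problem, one queue feeds two parallel servers. Lin and Kumar [4] proved that a threshold policy is optimal, and Walrand [5] and Koole [6] gave other proofs. Wang et al. [7] recently extended the result to two identical slow servers. Without arrivals, the threshold is linear in the ratio of the speeds [8]. Yao, Hashemi and Shroff [9] obtain threshold-type policies when the fast path is a tandem queue. In all of these models the slow option has its own server. Here it runs only during idle periods of the fast path's second server, which is what produces the exponents $4/3$ and $2$.

We take the relaxation of Section III-A and the form of the inequalities in Lemma 3 from [6], [7], and we use the standard vanishing-discount method [10]. Those inequalities do not form a closed system here, because a local completion can turn a difference in one queue into a difference in the other. The comparison in Lemma 2 supplies the missing step.

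**Paper Structure.** Section II gives the model and Section III the results and their supporting statements. Section IV evaluates two examples, and Section V lists what remains open. The longer proofs are in the appendices.

## II. System Model

### A. Operational Regime

Jobs join a base queue as a Poisson process of rate $\lambda$. Each is assigned irrevocably to one of two modes. We keep the name "cloud" for the second stage.

- **SM1 (bypass):** the job is served at the cloud at rate $a$.
- **SM2 (mixed):** the job is served locally at rate $\nu$, and then at the cloud at rate $b>a$.

Service times are independent and exponential. The cloud gives preemptive priority to SM2 jobs. In the notation of [1], $(a,\nu,b)=(\mu_{c1},\mu_{l2},\mu_{c2})$. Put

$$f=1-\frac ab,\qquad K=\frac{a}{\nu f},\qquad R=\frac ba,\qquad \Lambda=\lambda+\nu+b. \tag{1}$$

Then $K\le1$ is equivalent to $1/\nu+1/b\le1/a$. The load-balancing condition $f>1/(K+1)$ of [1] is $\nu<b$, and the speed assumption $f>1/K$ is $\nu<a$. We impose neither. Throughput cannot exceed $b$ or the pooled capacity $a+\nu f$, and we assume throughout that

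$$0<\lambda<\min\{b,\;a+\nu f\}. \tag{2}$$

### B. State and admissible controls

The state is $(n_0,i_2,i_1,n_2)$. Here $n_0$ counts the base queue, $i_2\in\{0,1\}$ the jobs at the local server, $i_1\in\{0,1\}$ the SM1 jobs at the cloud, and $n_2$ the SM2 jobs at the cloud. At time zero and after each transition, the controller may assign a base job to SM1 if $i_1=0$ and a base job to SM2 if $i_2=0$. It may also do nothing.

### C. Dynamic Programming Formulation

Let $n(t)$ be the number of jobs present. A policy is *$\beta$-optimal* if it minimizes $\mathbb E\int_0^\infty e^{-\beta t}n(t)\,dt$ from every state among all non-anticipating policies. It is *average-optimal* if it likewise minimizes $\limsup_{T\to\infty}T^{-1}\mathbb E\int_0^Tn(t)\,dt$. By Little's law, the second criterion corresponds to average delay.

### D. Special Policies

A policy is *cloud-first* if it assigns SM1 whenever $n_0\ge1$ and $i_1=n_2=0$.

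**Definition 1 (Local-First Threshold Policy).** For an integer $M\ge2$, the policy $\pi_M$ assigns a job to SM2 whenever $i_2=0$ and $n_0\ge1$. It assigns a job to SM1 exactly when $i_1=n_2=0$ and $n_0+i_2\ge M$.

Since $M\ge2$, both assignments can be made when both rules apply.

## III. Analysis

### A. Relaxation Framework

Write $s=(z,y,j)=(n_0+i_2,n_2,i_1)$ and $n(s)=z+y+j$. We call $z$ the *backlog*. In the *relaxed system*, the local server works whenever $z\ge1$. The controller may move from $(z,y,0)$ to $(z-1,y,1)$ for any $z\ge1$, even if this takes a job out of local service.

We drive the system by four independent Poisson clocks, whose rates sum to $\Lambda$.

| Clock $e$ | Rate $q_e$ | New state $es$ |
|---|---|---|
| $A$ | $\lambda$ | $(z+1,y,j)$ |
| $L$ | $\nu$ | $(z-1,y+1,j)$ if $z\ge1$; otherwise $s$ |
| $P$ | $b-a$ | $(z,y-1,j)$ if $y\ge1$; otherwise $s$ |
| $Q$ | $a$ | $(z,y-1,j)$ if $y\ge1$; otherwise $(z,0,0)$ |

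For $\beta>0$, the relaxed value functions $V$ (before a decision) and $W$ (after it) satisfy

$$(\Lambda+\beta)W(s)=n(s)+\sum_e q_eV(es), \tag{3}$$

$$V(z,y,0)=\min\{W(z,y,0),\,W(z-1,y,1)\}\quad(z\ge1), \tag{4}$$

with $V=W$ at all other states. These equations define a contraction on the functions $F$ for which $F-n/\beta$ is bounded. In particular, $V-n/\beta$ is bounded.

**Lemma 1.** The function $V$ is nondecreasing in each coordinate, with increments at most $1/\beta$, and

$$V(z,y,1)\ge V(z+1,y,0). \tag{5}$$

Also, $V=W$ whenever $y\ge1$. Every policy of the original system has discounted cost at least $V$.

*Proof.* See Appendix A-1. ∎

The only decisions left are at the states $(z,0,0)$. Define

$$\Delta(z)=W(z-1,0,1)-W(z,0,0),\qquad z\ge1 .$$

The policy $\pi_M$ behaves identically in the original and relaxed systems. By Lemma 1, it is therefore $\beta$-optimal whenever

$$\Delta(z)\ge0\ \text{ for }1\le z<M,\qquad \Delta(z)\le0\ \text{ for }z\ge M. \tag{6}$$

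### B. Main Results

Let

$$\kappa=\frac{a\lambda\nu}{\Lambda(\Lambda b+\lambda\nu)} .$$

**Theorem 1 (Structure).** Assume (2).

(A) If $K<1$ and $0<\beta\le(1-K)(b/K-\lambda)$, then some $\pi_M$ is $\beta$-optimal.

(B) If $K<1+\kappa$, then some $\pi_M$ is average-optimal. Moreover, for every sufficiently small $\beta>0$, some $\pi_M$ is $\beta$-optimal and no cloud-first policy is.

*Proof.* We use Propositions 1–3 below. By Proposition 1, condition (6) holds for some finite $M\ge2$ as soon as $\Delta(1)\ge0$. Proposition 2 gives this under the hypothesis of (A).

Proposition 3 gives the first claim of (B). It also shows that every sequence $\beta\downarrow0$ has a subsequence along which $\Delta(1)$ has a positive limit. Hence $\Delta(1)>0$ for all small $\beta$, and some $\pi_M$ is then $\beta$-optimal. Starting with a single job in the base queue, a cloud-first policy costs at least $W(0,0,1)$, which exceeds the optimal cost $W(1,0,0)$. ∎

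**Theorem 2 (Size of the Threshold).** Fix $0<\lambda<b$, put $a=b/R$, and let $R\to\infty$. Let $M=M(R)$ be any threshold for which $\pi_M$ is average-optimal.

(A) If $\nu\in(\lambda,b)$ is fixed, then

$$M\sim u\,\frac{\nu-\lambda}{b-\nu}\,R,\qquad\text{where }u\in(0,1)\text{ solves }(1-u)e^u=\frac{\nu-\lambda}{b-\lambda}.$$

(B) If $\nu=b$, then

$$M\sim\Big(\frac{9\pi}{16}\Big(1-\frac\lambda b\Big)\Big)^{1/3}R^{4/3}.$$

More generally, if $\nu=b(1+cR^{-2/3})$ with $c\in\mathbb R$ fixed, then $M\sim(1-\lambda/b)\,\xi_cR^{4/3}$. Here $\xi_c$ solves $(1-\lambda/b)h_c(\xi_c)=1$, where, for a standard Brownian motion $X$,

$$h_c(\xi)=\int_0^\xi\mathbb E\sup_{t'\le t}\big(\sqrt2X_{t'}-ct'\big)\,dt .$$

(C) If $\nu>b$ is fixed, then

$$M\sim\Big(\frac\nu b-1\Big)R^2 .$$

In each case, (2) and $K<1$ hold for large $R$, so such thresholds exist by Theorem 1. The proof is in Section III-E.

The exponents have a simple explanation. Sending a job raw adds about $R$ compressed jobs' worth of work at the link. The benefit comes if the job finishes during idle periods while the backlog persists, since the waiting jobs then each advance one place. While a backlog $z$ is cleared, the link's idle time $I$ is of order $z$, $\sqrt z$ or $1$ in the three cases. The raw job finishes in time with probability of order $\min\{1,I/R\}$. Setting $z\min\{1,I/R\}\approx R$ gives $z\approx R$, $R^{4/3}$ and $R^2$.

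### C. Threshold Behavior

**Proposition 1.** For every $\beta>0$, the function $\Delta$ is nonincreasing, and $\Delta(z)\le0$ for all large $z$.

*Proof.* This follows from Lemma 3 below; see Appendix A-4. ∎

Extend $V$ by setting $V(-1,y+1,j)=V(0,y,j)$. Then $V(Ls)=V(z-1,y+1,j)$ for every $z\ge0$. Define

$$\mathcal KF(z,y,j)=(\beta+\lambda+b)F(z,y,j)-\lambda F(z+1,y,j)-bF(z-1,y,j),$$

and put $k=\mathcal KV-n$ on the states with $z+y\ge1$. The equation $k=0$ would describe a queue whose backlog leaves directly at rate $b$.

**Lemma 2.** We have $k\ge0$, with equality when $z=0$.

*Proof.* See Appendix A-2. ∎

Next, label the pair $(z,j)$ by $p=z+j/2$, and define the marginal cost

$$m(p,y)=V(z,y,j)-V(z-1,y,j).$$

It is defined for $p\ge1$, and for $p\in\{0,\frac12\}$ when $y\ge1$. For $p\geq1$, define $m^W$ from $W$ in the same way. The definition of $k$ and equation (3) become

$$b\,m(p,y)=\lambda\,m(p+1,y)+(n-\beta V)(p,y)+k(p,y), \tag{7}$$

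$$(\Lambda+\beta)\,m^W(p,y)=1+\sum_eq_e\,m\big(e(p,y)\big)\qquad(p\ge1). \tag{8}$$

**Lemma 3.** For each $y$, both $m(p,y)$ and $m^W(p,y)$ are nondecreasing in $p\ge1$.

*Proof.* See Appendix A-3. ∎

### D. Local-First Behavior

It remains to decide where a lone job should go. Put

$$B(z)=V(z,0,1)-V(z,0,0),\qquad S=B(1)-B(0).$$

By Lemma 1, $B\ge0$. By Lemma 3, $B(z)-B(z-1)=m(z+\frac12,0)-m(z,0)\ge0$. Let $\theta\in(0,1)$ be the smaller root of $\lambda\theta^2-(\lambda+b+\beta)\theta+b=0$.

**Proposition 2.** For every $\beta>0$,

$$(\Lambda+\beta)\Delta(1)\ \ge\ \nu f\Big[(\theta-K)B(0)+\frac{\lambda\theta S}{\Lambda+\beta}\Big]. \tag{9}$$

In particular, $\Delta(1)\ge0$ under the hypothesis of Theorem 1(A).

*Proof.* See Appendix A-5. ∎

**Proposition 3.** Every sequence $\beta\downarrow0$ has a subsequence along which

$$V-V(0,0,0)\to v,\qquad W-V(0,0,0)\to w,\qquad \beta V\to g$$

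pointwise, where $g$ is constant and $0\le v=O(1+n^2)$. If $K<1+\kappa$, the limit of $\Delta$ satisfies $\Delta(1)>0$ and satisfies (6) for some finite $M\ge2$. This $\pi_M$ is average-optimal, with cost $g$.

*Proof.* See Appendix A-6. ∎

### E. Location of the Threshold

We now work in the setting of Theorem 2, with $R$ large. Let $\hat M$ be the asymptotic expression claimed there, and let $r=\sqrt{\nu/\lambda}$, which stays bounded away from $1$. Constants $C$ in this subsection and in Appendix B do not depend on $R$, $z$ or $\ell$.

Let $H$ be the relative value function of the relaxed policy that never assigns SM1, defined in Appendix B-1. We compare

$$D(z)=v(z-1,0,1)-v(z,0,0)\quad\text{with}\quad D_0(z)=H(z-1,0,1)-H(z,0,0).$$

By (5), $D\ge0$.

**Proposition 4.** Let $\pi_M$ be average-optimal. Then $D(z)=0$ for $z\ge M$. If $\ell$ is an integer such that $D_0(x)\ge0$ whenever $M\le x<\ell$, then

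$$|D(z)-D_0(z)|\le C\ell^2r^{-\ell}(r^z+R),\qquad1\le z<\ell. \tag{10}$$

*Proof.* See Appendix B-2. ∎

**Proposition 5.** There is a continuous, strictly increasing function $\phi$ on $[0,3]$ with $\phi(1)=1$ such that, uniformly for $1\le z\le3\hat M$,

$$(b-\lambda)D_0(z)/R=1-\phi(z/\hat M)+o(1).$$

*Proof.* See Appendix B-3. ∎

*Proof of Theorem 2.* Fix $\epsilon\in(0,\frac12)$. For both choices of $(\ell,z)$ below, the right side of (10) tends to zero, because $\hat M$ grows at least linearly in $R$.

First take $\ell=\lfloor(1-\epsilon)\hat M\rfloor$ and $z=\lfloor(1-2\epsilon)\hat M\rfloor$. By Proposition 5, $D_0>0$ on $[1,\ell]$ for large $R$, and $D_0(z)\to\infty$. Thus $D(z)>0$, which forces $M>z$.

Next take $\ell=\lceil(1+2\epsilon)\hat M\rceil$ and $z=\lceil(1+\epsilon)\hat M\rceil$, so that $D_0(z)\to-\infty$. If $M\ge\ell$, the hypothesis for (10) holds vacuously and gives $D(z)<0$ for large $R$. This is impossible, so $M<\ell$. Since $\epsilon$ is arbitrary, $M\sim\hat M$. ∎

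## IV. Examples

The numbers here are evaluations of the formulas above; we report no simulations.

### A. Failure of the Cloud-First Rule

Take $a=1.02$, $b=2.55$, $\nu=5/3$ and $\lambda=1.5$. Then $K=1.02>1$ and $f=0.6>1/(K+1)$. The system meets every condition of [1] except $f>1/K$. Since $\kappa>0.026$, Theorem 1(B) applies.

At small discount rates, a lone job should therefore be processed locally first, although its own mean service time would be shorter under SM1. Preprocessing it reduces the delay it causes to later arrivals.

### B. Sensitivity to the Local Rate

Take $b=1$ and $\lambda=\frac12$. The leading term of the optimal threshold is as follows.

| $\nu$ | $3/4$ | $1$ | $2$ |
|---|---|---|---|
| $M$ | $0.77\,R$ | $0.96\,R^{4/3}$ | $R^2$ |

In the last column the link is the bottleneck. It is nevertheless optimal to leave it idle with nearly $R^2$ jobs waiting, and this leading term is the same for every fixed $\lambda<b$.

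## V. Conclusion

When the second stage is slow, an average-optimal policy keeps the local server busy and uses one backlog threshold for bypassing it. At fixed loads below both $\nu$ and $b$, this threshold grows as $R$, $R^{4/3}$ or $R^2$, with the change occurring at $\nu=b$.

Neither Theorem 1 nor [1] covers the range $1+\kappa\le K\le1/f$. We also have not determined the size of the threshold in heavy traffic, or treated a link that cannot preempt a raw transmission.

## Appendix A. Proofs supporting Theorem 1

### 1) Proof of Lemma 1

We show that value iteration preserves the following properties, all of which hold for $F=n/\beta$.

- (I1) $F(z,y,1)\ge F(z+1,y,0)$.
- (I2) $F(z+1,y,j)\ge F(z,y+1,j)$.
- (I3) $F(z,y+1,j)\ge F(z,y,j)$.
- (I4) $(b-a)F(z,y+1,1)+aF(z,y+1,0)\ge bF(z,y,1)$.
- (I5) Raising one coordinate by one raises $F$ by at most $1/\beta$.

The first three imply that $F$ is nondecreasing in each coordinate, and also

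- (I6) $F(z,y,1)\ge F(z,y+1,0)$.

Let $G=(n+\sum_eq_eF\circ e)/(\Lambda+\beta)$. We claim that $G$ satisfies (I2)–(I6), and satisfies (I1) for $y\ge1$.

Each clock maps two states that differ by one added job to equal states or to another such pair. So the increments of $G$ are at most $(1+\Lambda/\beta)/(\Lambda+\beta)=1/\beta$, which is (I5).

The other properties hold for $n$ and for $F\circ A$. They pass directly to $F\circ L$, except at $z=0$, where (I1) becomes (I6) and (I2) becomes an equality. For the cloud term $(b-a)F\circ P+aF\circ Q$, they pass directly when $y\ge1$. At $y=0$, (I4) is an equality, while (I3), (I6) and the case $j=0$ of (I2) follow from monotonicity. The case $j=1$ of (I2) reads

$$(b-a)F(z+1,0,1)+aF(z+1,0,0)\ge bF(z,0,1),$$

which follows from (I2) and (I4) for $F$. This proves the claim.

Let $F'\le G$ be obtained from $G$ by the minimization (4). Then $F'=G$ whenever $y\ge1$ or $j=1$. So $F'$ satisfies (I1), (I3) and (I4). It satisfies (I2) by (I2) or (I6) for $G$, depending on which term attains the minimum on the left.

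Property (I5) is immediate if $F'=G$ at the lower state. Otherwise the lower state is $(z,0,0)$, with value $G(z-1,0,1)$. In that case $F'(z+1,0,0)$ and $F'(z,0,1)$ are at most $G(z,0,1)$, and $F'(z,1,0)\le G(z-1,1,1)$, so (I5) for $G$ applies. Passing to the limit gives the stated properties of $V$.

Finally, any decision in the original system leads from $s$ to a state $s'$ that is allowed in (4). The clocks then act as in the relaxed system, except that $L$ does nothing if the local server is idle. By (I2), $V(s')\ge V(Ls')$. The one-step cost with continuation value $V$ is therefore at least $W(s')\ge V(s)$. Iterating, and using the linear growth of $V$, proves the lower bound. ∎

### 2) Proof of Lemma 2

For $z=0$ and $y\ge1$, equation (3) says exactly that $k=0$. The function $k$ is bounded. Let $\eta=\sup\max\{-k,0\}$ and $\alpha=\Lambda/(\Lambda+\beta)<1$.

Fix $s$ with $z\ge1$. By the extension of $V$, we have $\mathcal K(V\circ e)(s)=(\mathcal KV)(es)$ for all four clocks. Also $\mathcal Kn=\beta n+b-\lambda$ and $\sum_eq_en(es)=\Lambda n(s)+\lambda-d(s)$, where $d(s)\le b$ is the departure rate at $s$. Applying $\mathcal K$ to (3) and writing $k^W=\mathcal KW-n$ gives

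$$(\Lambda+\beta)k^W(s)=b-d(s)+\sum_eq_ek(es).$$

Thus $k^W\ge-\alpha\eta$. By Lemma 1, three cases remain.

*Case 1: $V(s)=W(s)$.* Since $V\le W$ at both neighboring states, $k(s)\ge k^W(s)$.

*Case 2: $s=(z,0,0)$ with $z\ge2$, and $V(s)=W(z-1,0,1)$.* Since $V(z\pm1,0,0)\le W(z-1\pm1,0,1)$, we get $k(s)\ge k^W(z-1,0,1)$.

*Case 3: $s=(1,0,0)$ and $V(s)=V(0,0,1)$.* Equation (3) at $(0,0,1)$ is

$$(\beta+\lambda+a)V(0,0,1)=1+\lambda V(1,0,1)+aV(0,0,0).$$

Together with $V(2,0,0)\le V(1,0,1)$, this gives $k(s)\ge(b-a)[V(0,0,1)-V(0,0,0)]\ge0$.

Hence $\eta\le\alpha\eta$, and so $\eta=0$. ∎

### 3) Proof of Lemma 3

Let

$$\eta=\sup\{m(p,y)-m(p',y):1\le p\le p',\ y\ge0\},$$

which is finite and nonnegative.

*Boundary labels.* The function $n-\beta V$ is nondecreasing in $p$. For the step from $z$ to $z+\frac12$ this is the increment bound of Lemma 1, and for the step from $z+\frac12$ to $z+1$ it is (5). Now let $p\in\{0,\frac12\}$, $p'\ge p$ and $y\ge1$. Lemma 2 gives $k(p,y)=0\le k(p',y)$. By (7) and $\lambda<b$,

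$$m(p,y)-m(p',y)\le\frac\lambda b\big[m(p+1,y)-m(p'+1,y)\big]\le\eta .$$

So the bound $\eta$ holds wherever $m$ is defined.

*Clocks.* For $p\ge1$, each clock sends $p$ to $p+1$, $p-1$, $p$ or $\lfloor p\rfloor$. Which of these maps applies, and the new value of $y$, depend only on the clock and on $y$. All four maps preserve order. By (8),

$$m^W(p,y)-m^W(p',y)\le\alpha\eta\qquad(1\le p\le p'). \tag{11}$$

*Minimization.* If $p$ is not an integer, then $m(p,y)=m^W(p,y)$. If $p\ge2$ is an integer, then $m(p,y)$ is a difference of two minima from (4), so it lies between $m^W(p-\frac12,y)$ and $m^W(p,y)$. Finally, $m(1,y)\le m^W(1,y)$.

Thus for $1\le p<p'$ there are labels with $1\le p_1\le p\le p'-\frac12\le p_2$ such that $m(p,y)\le m^W(p_1,y)$ and $m(p',y)\ge m^W(p_2,y)$. By (11), $\eta\le\alpha\eta$. So $\eta=0$, and (11) gives the claim for $m^W$ as well. ∎

### 4) Proof of Proposition 1

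By Lemma 3,

$$\Delta(z)-\Delta(z+1)=m^W(z+1,0)-m^W(z+\tfrac12,0)\ge0 .$$

Suppose that $\Delta>0$ everywhere. Then $V=W$ is the cost of never assigning SM1. Run that policy from $(z-1,0,1)$ and from $(z,0,0)$ with the same clocks. The two populations never differ by more than one.

On any bounded time interval, neither backlog empties, with probability tending to one as $z\to\infty$. On that event the populations agree until the SM1 job leaves, and the first is smaller by one afterwards. Hence $\Delta(z)\to-\mathbb E[e^{-\beta\tau}]/\beta$, where $\tau$ is that job's departure time when the backlog is infinite. Since $\mathbb P(\tau<\infty)>0$, this limit is negative, a contradiction. ∎

### 5) Proof of Proposition 2

Put $\Gamma(z,y)=V(z,y,1)-V(z,y+1,0)$ for $y\ge0$, and $\Gamma(z,-1)=fB(z)$. We have $V=W$ at both states in the definition of $\Gamma$. So (3) gives, for $y\ge0$,

$$(\Lambda+\beta)\Gamma(z,y)=\lambda\Gamma(z+1,y)+\nu\Gamma(L(z,y))+b\Gamma(z,y-1). \tag{12}$$

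Let $U(z,y)=\Gamma(z+1,y)-\theta\Gamma(z,y)$. Since $\lambda+b+\beta-\lambda\theta=b/\theta$, equation (12) at $z=0$ becomes

$$\Gamma(0,y)-\theta\Gamma(0,y-1)=\frac{\lambda\theta}{b}U(0,y). \tag{13}$$

Combining (12) and (13),

$$(\Lambda+\beta)U(z,y)=\lambda U(z+1,y)+bU(z,y-1)+\nu\begin{cases}U(z-1,y+1),&z\ge1,\\[2pt] \frac{\lambda\theta}{b}U(0,y+1),&z=0.\end{cases}$$

The function $U$ is bounded. Also $U(z,-1)\ge0$, because $B$ is nonnegative and nondecreasing. The coefficients on the right are positive and sum to at most $\Lambda$, so $\inf U$ cannot be negative. The same equation then gives

$$U(0,0)\ge\frac{b\,U(0,-1)}{\Lambda+\beta}\ge\frac{bfS}{\Lambda+\beta}.$$

Subtracting (3) at $(1,0,0)$ from (3) at $(0,0,1)$ gives

$$(\Lambda+\beta)\Delta(1)=\lambda[V(1,0,1)-V(2,0,0)]+b[V(0,0,1)-V(1,0,0)]+\nu\Gamma(0,0)-aB(0).$$

Both brackets are nonnegative by (5). Substituting (13) at $y=0$, the bound on $U(0,0)$, and $a=\nu fK$ yields (9).

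For $K<1$, the inequality $K\le\theta$ is equivalent to $\lambda K^2-(\lambda+b+\beta)K+b\ge0$. This rearranges to $\beta\le(1-K)(b/K-\lambda)$. ∎

### 6) Proof of Proposition 3

*A drift bound.* Let $x=z+j$, which assignments do not change. We find a nonnegative quadratic function $\Phi$ whose drift under $\pi_2$ is at most $C-\delta n$, for some $\delta>0$.

If $\lambda<\nu$, take $\Phi=c_0x^2+n^2$. The drift of $x^2$ is at most $C-2(\nu-\lambda)x$. The drift of $n^2$ is at most $C-2(b-\lambda)n$ if $y\ge1$, and at most $C+2\lambda x$ if $y=0$. A large $c_0$ therefore works. This case also covers the policy that never assigns SM1, with constants independent of $a$.

If $\lambda\ge\nu$, then $\nu<b$. Take $\Phi=\omega^2+c_0y^2$, where $\omega=x+(1-f)y$. When $x\ge2$, both servers are busy and $\omega$ has drift $\lambda-a-\nu f<0$. When $x\le1$, the drift of $\omega^2$ is at most $C+2\lambda y$. The drift of $y^2$ is always at most $C-2(b-\nu)y$. Again a large $c_0$ works.

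The empty state is reachable from every state. By the Foster–Lyapunov bound, the expected time and cost to reach it are $O(1+n^2)$.

*The limit.* Following $\pi_2$ until the system empties shows that $0\le V-V(0,0,0)=O(1+n^2)$, uniformly in $\beta$. Also $\beta V(0,0,0)=\lambda[V(1,0,0)-V(0,0,0)]$ is bounded. A diagonal argument gives the limits. They satisfy (4), (5) and

$$\Lambda w(s)=n(s)-g+\sum_eq_ev(es). \tag{14}$$

Lemmas 2 and 3 and relations (7)–(9) pass to the limit, with $\beta V$ replaced by $g$ and $\theta$ by $1$. Below, all symbols denote the limits.

*The lone job.* By (7) and Lemmas 2 and 3, $m(\frac12,1)-m(0,1)\ge1/b$. Keeping only the $L$ term when we take differences in (8),

$$S\ge m^W(\tfrac32,0)-m^W(1,0)\ge\frac{\nu}{\Lambda b}.$$

Subtracting (14) at $(0,0,0)$ from (14) at $(0,0,1)$ gives $aB(0)=1+\lambda S$. So (9) yields

$$\Lambda\Delta(1)\ge\nu fB(0)\Big[1-K+\frac a\Lambda\cdot\frac{\lambda S}{1+\lambda S}\Big]\ge\nu fB(0)(1+\kappa-K)>0 .$$

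*A finite threshold.* Suppose that $\Delta>0$ everywhere, so that $v=w$. The function $D(z,y)=v(z-1,y,1)-v(z,y,0)$ is nonnegative by (5), and nonincreasing in $z$ by Lemma 3. For $z\ge2$, equation (14) gives

$$a\,m(z,0)=\lambda D(z+1,0)+\nu D(z-1,1)-(\lambda+\nu+a)D(z,0).$$

Thus $m(z,0)$ is bounded in $z$. But (7) gives $b\,m(z,0)\ge z-g$, a contradiction. Since $\Delta$ is nonincreasing, (6) holds for some finite $M\ge2$.

*Optimality.* The policy $\pi_M$ attains the minimum in (4). By (14) and $v\ge0$, it has $\mathbb E_s\int_0^T(n-g)\,dt\le v(s)$, so its average cost is at most $g$. By the Abelian inequality, the average cost of any policy is at least the limit superior, as $\beta\downarrow0$, of $\beta$ times its discounted cost. By Lemma 1, this is at least $g$. ∎

## Appendix B. Proofs supporting Theorem 2

### 1) Preliminary estimates

Let $\pi_\infty$ be the relaxed policy that never assigns SM1. Without an SM1 job, it runs a stable tandem queue with rates $\lambda,\nu,b$. Let $g_0$ be this tandem's stationary mean population. Define $H(s)$ as the expected integral of $n-g_0$ under $\pi_\infty$ until the system is empty. Then

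$$\sum_eq_e[H(es)-H(s)]=g_0-n(s).$$

By the drift bound in Appendix A-6, $H$ has at most quadratic growth for each fixed $R$. The same bound shows that the tandem started at $(z,0)$, with $z\geq1$, empties in expected time at most $Cz^2$.

Drive all systems by the same clocks. Let $(\bar Z,\bar Y)$ be the tandem started at $(z,0)$, and let $\bar T$ be the first ring of $Q$ that finds it empty. After first emptying, it spends mean time $1/a$ empty and makes on average $\lambda/a$ excursions before $\bar T$. Hence

$$\mathbb E\bar T\le C(z^2+R). \tag{15}$$

Start any relaxed policy at $(z,0,0)$ or $(z-1,0,1)$. By induction over the rings, its first two coordinates stay at most $\bar Z$ and $\bar Y$. It is therefore empty at $\bar T$. Its population is at most $z+1$ plus that of a stationary tandem, so all its moments are bounded in time. This justifies applying Dynkin's formula to $v$ and $H$ up to $\bar T$.

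Finally, let $Z$ be any M/M/1 queue with rates $\lambda,\nu$. The drift of $r^Z$ is at most $C-\delta r^Z$, where $\delta=(\sqrt\nu-\sqrt\lambda)^2$. So for integrable stopping times $\sigma\le\sigma'$,

$$\mathbb E\,r^{Z(\sigma')}+\delta\,\mathbb E\int_\sigma^{\sigma'}r^{Z(t)}dt\le\mathbb E\,r^{Z(\sigma)}+C\,\mathbb E(\sigma'-\sigma). \tag{16}$$

### 2) Proof of Proposition 4

Under $\pi_M$, the state just after a ring, before the decision, forms a positive recurrent chain with finite moments. Let $s$ have its stationary law, and let $s'$ be the state after the decision. Taking expectations in (14) shows that the average cost is $g+\Lambda\,\mathbb E[w(s')-v(s)]$.

Optimality thus forces $\pi_M$ to attain the minimum in (4) at every recurrent state. Every $(z,0,0)$ is recurrent, since it is reached from the empty state by arrivals and at most one SM1 completion. At all other states $v=w$ and $\pi_M$ makes no SM1 assignment. So $\pi_M$ attains the minimum everywhere, and $D(z)=0$ for $z\ge M$.

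Now let $s$ be $(z,0,0)$ or $(z-1,0,1)$. Dynkin's formula for $v$ gives

$$v(s)=\mathbb E_s^{\pi_M}\int_0^{\bar T}(n-g)\,dt\ \le\ \mathbb E_s^{\pi_\infty}\int_0^{\bar T}(n-g)\,dt .$$

Let $z_i$ be the backlog just before the $i$th SM1 assignment in $[0,\bar T]$. That assignment changes $H$ by $D_0(z_i)$. So for $\pi\in\{\pi_M,\pi_\infty\}$,

$$\mathbb E_s^{\pi}\int_0^{\bar T}(n-g_0)\,dt=H(s)+\mathbb E_s^\pi\sum_iD_0(z_i), \tag{17}$$

where the sum is empty under $\pi_\infty$. Together these give

$$v(s)-H(s)-(g_0-g)\,\mathbb E\bar T=\mathbb E_s^{\pi_M}\sum_iD_0(z_i)\le0 . \tag{18}$$

We bound the sum from below. Under $\pi_\infty$, the population started from $(x,0,0)$ exceeds the one started from $(x-1,0,1)$ by at most one, and does not exceed it after it first empties. So (17) gives $D_0(x)\ge-Cx^2$.

By hypothesis, only terms with $z_i\ge\ell$ can be negative. Since $z<\ell$, these assignments occur at rings, and at a ring at time $t$ we have $z_i\le\bar Z(t-)+1$. Also $x^2\le C\ell^2r^{x-\ell}$ for $x\ge\ell$. By (15) and (16),

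$$\mathbb E_s^{\pi_M}\sum_iD_0(z_i)\ge-C\ell^2r^{-\ell}\,\mathbb E\int_0^{\bar T}r^{\bar Z(t)}dt\ge-C\ell^2r^{-\ell}(r^z+R).$$

The term $(g_0-g)\mathbb E\bar T$ in (18) is the same for both starting states. Subtracting the two instances of (18) proves (10). ∎

### 3) Proof of Proposition 5

*Step 1: an exact formula.* Let $(Z,Y)$ be the tandem started at $(z-1,0)$, and let $I(t)=\int_0^t\mathbf 1\{Y(t')=0\}\,dt'$. Under $\pi_\infty$, each of the two systems defining $D_0(z)$ is this tandem plus one job.

From $(z-1,0,1)$, the extra job leaves at $\tau$, the first ring of $Q$ that finds $Y=0$. From $(z,0,0)$, it reaches the cloud at $T$, the first ring of $L$ that finds $Z=0$. It then leaves at $\tau'$, the next ring of $P$ or $Q$ that finds $Y=0$. All three times are at most $\bar T$. By (17),

$$D_0(z)=\mathbb E\tau-\mathbb E\tau'.$$

Compensating the rings gives $\mathbb EI(\tau)=1/a$ and $\mathbb EI(\tau')=\mathbb EI(T)+1/b$. The process $Z+Y+(b-\lambda)t-bI$ is a martingale. Stopping it at $\tau$ and at $\tau'$, where $Y=0$, gives

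$$(b-\lambda)D_0(z)=R-1-b\,\mathbb EI(T)-\mathbb EZ(\tau)+\mathbb EZ(\tau'). \tag{19}$$

*Step 2: reduction to one queue.* We have $Z(T)=0$ and $z\le3\hat M=O(R^2)$. By (15), (16) and Jensen's inequality, both $\mathbb EZ(\tau')$ and $\mathbb EZ(\max\{\tau,T\})$ are $O(\log R)$. On $\{\tau<T\}$, the mean of $T-\tau$ given the history up to $\tau$ is $(Z(\tau)+1)/(\nu-\lambda)$. Therefore

$$\mathbb EZ(\tau)=(\nu-\lambda)\,\mathbb E(T-\tau)^++O(\log R).$$

Rings of $Q$ that find $Y=0$ do not affect the tandem. Given its path and $T$, the probability that $\tau\le t$ is thus $1-e^{-aI(t)}$.

Before $T$, every ring of $L$ delivers a job to the cloud. So on $[0,T]$, $I$ equals the cumulative idle time $\tilde I$ of an initially empty M/M/1 queue with rates $\nu,b$, driven by the same clocks. Define

$$\Psi(t)=b\tilde I(t)+(\nu-\lambda)\int_0^t\big(1-e^{-a\tilde I(t')}\big)\,dt',\qquad\psi(t)=\mathbb E\Psi(t).$$

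Then (19) becomes $(b-\lambda)D_0(z)=R-\mathbb E\Psi(T)+O(\log R)$.

*Step 3: replacing $T$ by its mean.* The time $T$ is a sum of $z$ independent busy periods of an M/M/1 queue with rates $\lambda,\nu$. It has mean $t_z=z/(\nu-\lambda)$ and variance $O(z)$.

The function $\Psi$ is $(b+\nu)$-Lipschitz. In cases (A) and (B), this gives $\mathbb E|\Psi(T)-\Psi(t_z)|=O(\sqrt z)=o(R)$.

In case (C), each idle period is the last with probability $1-b/\nu$, so $\tilde I(\infty)$ is exponential with rate $\nu-b$. Then

$$|\Psi(T)-\Psi(t_z)|\le\tilde I(\infty)\,\big(b+\nu a|T-t_z|\big),$$

which has mean $O(1)$ by the Cauchy–Schwarz inequality. In all cases, uniformly for $z\le3\hat M$,

$$(b-\lambda)D_0(z)=R-\psi(t_z)+o(R).$$

*Step 4: the three limits.* Put $t=x\hat M/(\nu-\lambda)$. It suffices to show that $\psi(t)/R\to\phi(x)$ for each $x\in[0,3]$. The convergence is then uniform, because $\psi$ is increasing and $\phi$ is continuous.

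*Case (A).* Here $t=xuR/(b-\nu)$, and $\tilde I(t')/t'\to1-\nu/b$ almost surely as $t'\to\infty$. Bounded convergence gives

$$\phi(x)=xu+\frac{\nu-\lambda}{b-\nu}\big(xu-1+e^{-xu}\big).$$

The equation defining $u$ is equivalent to $\phi(1)=1$.

*Case (B).* Here $t\sim x\xi_cR^{4/3}/b$. Let $N_e$ count the rings of clock $e$. The number of cloud rings that have found the M/M/1 queue empty is the running maximum of $N_P+N_Q-N_L$. It differs from $b\tilde I$ by a martingale whose variance at time $t'$ is at most $bt'$.

By Doob's inequality, both the maximum and $b\tilde I$ have second moment $O(R^{4/3})$ on $[0,t]$. The functional central limit theorem and this bound give, for each fixed $\xi$,

$$R^{-2/3}\,b\,\mathbb E\tilde I(\xi R^{4/3}/b)\to\mathbb E\sup_{t'\le\xi}\big(\sqrt2X_{t'}-ct'\big).$$

The first term of $\psi(t)$ is $O(R^{2/3})$. Replacing $1-e^{-a\tilde I}$ by $a\tilde I$ in the second causes an error $O(a^2R^{8/3})=O(R^{2/3})$. Dominated convergence now gives

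$$\phi(x)=(1-\lambda/b)\,h_c(x\xi_c),$$

so $\phi(1)=1$. For $c=0$, the expected supremum is $2\sqrt{\xi/\pi}$. Hence $h_0(\xi)=4\xi^{3/2}/(3\sqrt\pi)$, which gives the constant stated for $\nu=b$.

*Case (C).* The first term of $\psi(t)$ is $O(1)$. The same replacement in the second term causes an error $O(a^2t)=O(1)$. Since $\mathbb E\tilde I(t')\to1/(\nu-b)$ as $t'\to\infty$,

$$\psi(t)=\frac{a\,x\hat M}{\nu-b}+o(R)=xR+o(R).$$

So $\phi(x)=x$.

In each case $\phi$ is continuous and strictly increasing, with $\phi(1)=1$. ∎
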